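# Hybrid Decision Rules and Reformulation-Linearization for Quadratic Optimization over Polytopes: A Short Proof of Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic optimization problem over a non-empty polytope in standard form, with the objective split into a convex and a concave part. Khademi and Marandi recast it as an adjustable robust optimization problem. Their main theorem states that a hybrid static-affine decision rule then gives the same bound as the reformulation-linearization technique (RLT) applied to the concave part. Their proof dualizes every robust constraint, introduces a second relaxation with duplicated variables, symmetrizes it, and dualizes again. We give a self-contained proof that replaces these steps with one use of the Lagrange multiplier rule for linear constraints. The key observation is that the RLT multipliers are, up to a factor of two, the coefficients of an optimal decision rule, whose feasibility can be checked by inspecting signs.

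**Key words:** Quadratic Optimization, Adjustable Robust Optimization, Decision Rules, Reformulation-Linearization Technique, Lagrange Multipliers

## 1. Introduction

Quadratic objectives appear in areas as far apart as portfolio selection (Markowitz 1952) and extremal graph theory (Motzkin and Straus 1965). This paper concerns the quadratic optimization problem

$$\min_{x\in\mathcal X}\ f(x):=x^\top Qx+c^\top x, \tag{QO}$$

where $Q=Q^++Q^-$ with $Q^+,-Q^-\succeq0$. Unless stated otherwise, $\mathcal X=\{x\in\mathbb R^n: Ax=b,\ x\ge0\}$ is non-empty and compact, with $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. The problem is NP-hard (Pardalos and Vavasis 1991), so tractable lower bounds are of interest.

One source of bounds is the reformulation-linearization technique (RLT), which multiplies constraints together and treats products of variables as new variables (Sherali and Alameddine 1992, Sherali and Tuncbilek 1995). Qiu and Yıldırım (2023) study the geometry, the dual, and the optimality conditions of the resulting linear relaxation.

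Another source is adjustable robust optimization (ARO), where adjustable variables are commonly restricted to affine decision rules (Ben-Tal et al. 2004). Affine rules are known to match RLT-type relaxations for linear ARO problems (Ardestani-Jaafari and Delage 2021) and for disjoint bi-linear problems (Zhen et al. 2022). Leclère (2026) expresses the linear case through weighted scenarios, one for each constraint.

Khademi and Marandi (2024) bring this correspondence to (QO). They give a bi-convex and an ARO reformulation, and then prove their main result, Theorem 3: a hybrid decision rule and an RLT relaxation of (QO) have the same optimal value. Theirs is the only earlier proof of the full statement that we know of.

Our contribution is a simpler proof of that theorem. We show that the robust constraints and the Lagrangian of the RLT relaxation can be written with the same matrix $S$ and vector $s$. The optimality conditions of the relaxation give $S\ge0$ and $s\ge0$, and the robust constraints then hold term by term. No robust constraint is dualized, and no auxiliary problem is introduced. The reverse inequality is a short, known scenario argument, to which we add one square. Apart from compactness, the only tool is the classical multiplier rule, which we also prove.

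Section 1.1 fixes notation and states the multiplier rule. Section 2 derives the two reformulations. Section 3 proves the main theorem, independently of Section 2, and draws two corollaries. Section 4 compares the proof with earlier ones and credits its ingredients, and Section 5 concludes. Theorems 1–3 are numbered as in Khademi and Marandi (2024).

### 1.1. Notation and the Multiplier Rule

We write $\mathcal S^n$ for the symmetric $n\times n$ matrices, and $B\succeq0$ if $B$ is symmetric and positive semi-definite. The sign $\ge$ is entrywise. The $j$-th column of $B$ is $B^j$, and $\langle B,C\rangle=\sum_{i,j}B_{ij}C_{ij}$.

The following lemma is the Karush–Kuhn–Tucker (KKT) necessary condition for linear constraints. It is proved in Appendix A.

**LEMMA 1.** *Let $v^*$ minimize a differentiable function $\varphi:\mathbb R^k\to\mathbb R$ over $\{v: Mv=h,\ v\ge0\}$. Then there is a vector $\lambda$ such that the gradient $\sigma$ of $\varphi(v)-\lambda^\top(Mv-h)$ at $v^*$ satisfies $\sigma\ge0$ and $\sigma^\top v^*=0$.*

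## 2. Reformulations of Quadratic Optimization Problems

This section explains where the decision-rule problem comes from. Both results are due to Khademi and Marandi (2024), and the proofs condense their ideas. Define

$$\Phi(x,y):=\tfrac12x^\top Q^+x+\tfrac12y^\top Q^+y+x^\top Q^-y+\tfrac12c^\top(x+y).$$

**THEOREM 1.** *Let $Q^+,-Q^-\succeq0$. For any set $\mathcal X\subseteq\mathbb R^n$, we have $\inf_{x\in\mathcal X}f(x)=\inf_{x,y\in\mathcal X}\Phi(x,y)$.*

*Proof.* We have $\Phi(x,y)=\tfrac12f(x)+\tfrac12f(y)-\tfrac12(x-y)^\top Q^-(x-y)$. Hence $\Phi(x,y)\ge\min\{f(x),f(y)\}$ and $\Phi(x,x)=f(x)$. □

**THEOREM 2.** *Let $Q^+,-Q^-\succeq0$, and let $\mathcal X=\{x:Ax=b,\ x\ge0\}$ be non-empty and compact. Then (QO) has the same optimal value as*

$$\max_{\tau}\left\{\tau\ \middle|\ \forall x\in\mathcal X\ \exists(u_x,w_x):\ \begin{array}{l}\tfrac12x^\top Q^+x+\tfrac12c^\top x-\tfrac12u_x^\top Q^+u_x+b^\top w_x\ge\tau,\\[2pt] A^\top w_x-Q^+u_x\le Q^-x+\tfrac12c\end{array}\right\}. \tag{ARO}$$

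*Proof.* Let $\tau$ be feasible and $x\in\mathcal X$. Multiplying the second constraint by $x^\top\ge0$ bounds $b^\top w_x$ from above. Inserting this bound in the first constraint gives
$$\tau\le f(x)-\tfrac12(x-u_x)^\top Q^+(x-u_x)\le f(x).$$

Conversely, given $x\in\mathcal X$, let $u_x$ minimize $\Phi(x,\cdot)$ over $\mathcal X$. Lemma 1 provides $w_x$ with
$$\sigma:=Q^+u_x+Q^-x+\tfrac12c-A^\top w_x\ge0,\qquad \sigma^\top u_x=0.$$
The inequality is the second constraint. The equation turns the left-hand side of the first constraint into $\Phi(x,u_x)$, which is at least $\min_{\mathcal X}f$ by Theorem 1. □

## 3. Decision Rules and RLT

### 3.1. The Main Theorem

The hybrid decision rule takes $u_x=u$ and $w_x=z+Zx$, with $u\in\mathbb R^n$, $z\in\mathbb R^m$, and $Z\in\mathbb R^{m\times n}$. It turns (ARO) into

$$\max_{u,z,Z,\tau}\left\{\tau\ \middle|\ \begin{array}{ll}\tfrac12x^\top Q^+x+\tfrac12c^\top x-\tfrac12u^\top Q^+u+b^\top(z+Zx)\ge\tau&\forall x\in\mathcal X,\\[2pt] Q^-x+\tfrac12c+Q^+u-A^\top(z+Zx)\ge0&\forall x\in\mathcal X\end{array}\right\}. \tag{DR}$$

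Applying RLT to the term $x^\top Q^-x$ of (QO) gives

$$\begin{aligned}\min_{x\in\mathbb R^n,\ \gamma\in\mathcal S^n}\ \ &F(x,\gamma):=x^\top Q^+x+c^\top x+\langle Q^-,\gamma\rangle\\ \text{s.t.}\ \ &Ax=b,\quad A\gamma=bx^\top,\quad x\ge0,\quad\gamma\ge0.\end{aligned}\tag{RLT}$$

We call the multipliers of its equality constraints $2z$ and $2Z$, so that its Lagrangian is

$$L(x,\gamma):=F(x,\gamma)-2z^\top(Ax-b)-2\langle Z,A\gamma-bx^\top\rangle .$$

**THEOREM 3.** *Let $Q^+\succeq0$ and $Q^-\in\mathcal S^n$, and let $\mathcal X=\{x:Ax=b,\ x\ge0\}$ be non-empty and compact. Then (DR) and (RLT) attain their optimal values, and these values are equal. Moreover, if $(x^*,\gamma^*)$ is optimal for (RLT) with KKT multipliers $2z$ and $2Z$, then the rule $u_x=x^*$, $w_x=z+Zx$ is optimal for (DR).*

*Proof.* For any $(u,z,Z)$, put

$$\begin{aligned}S&:=Q^--A^\top Z-Z^\top A,&\qquad d&:=2b^\top z-u^\top Q^+u,\\ s&:=Q^+u+\tfrac12c-A^\top z+Z^\top b,&\qquad q(x)&:=(x-u)^\top Q^+(x-u)\ge0.\end{aligned}$$

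Collecting terms and using the symmetry of $\gamma$, we get

$$L(x,\gamma)=d+q(x)+2s^\top x+\langle S,\gamma\rangle. \tag{1}$$

On $\mathcal X$ we have $z^\top Ax=b^\top z$ and $Z^\top Ax=Z^\top b$. With these substitutions, the two constraints of (DR) read

$$d+\tfrac12q(x)+s^\top x\ge\tau\quad\text{and}\quad Sx+s\ge0\qquad\forall x\in\mathcal X. \tag{2}$$

*The inequality "$\le$".* Let $(u,z,Z,\tau)$ be feasible for (DR), and let $(x,\gamma)$ be feasible for (RLT). Since $\gamma^j\ge0$ and $A\gamma^j=x_jb$,

$$\frac{\gamma^j+\varepsilon x}{x_j+\varepsilon}\in\mathcal X\qquad\text{for all }j\text{ and all }\varepsilon>0. \tag{3}$$

Evaluate the $j$-th row of the second constraint in (2) at this point, multiply by $x_j+\varepsilon$, and let $\varepsilon\to0$. This gives $(S\gamma^j)_j+s_jx_j\ge0$. Summing over $j$ yields $\langle S,\gamma\rangle+s^\top x\ge0$. Hence, by (1) and (2),

$$F(x,\gamma)=L(x,\gamma)\ge d+q(x)+s^\top x\ge\tau .$$

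*The inequality "$\ge$".* The feasible set of (RLT) is closed, contains $(x,xx^\top)$ for each $x\in\mathcal X$, and is bounded by (3) with $\varepsilon=1$. So there is an optimal solution $(x^*,\gamma^*)$. Apply Lemma 1 in the variables $x_i$ and $\gamma_{ij}$, $i\le j$, to obtain multipliers $2z$ and $2Z$, and set $u:=x^*$.

By (1), the partial derivatives of $L$ at $(x^*,\gamma^*)$ are $2s_i$, $S_{ii}$, and $2S_{ij}$ for $i<j$. The conclusion of Lemma 1 is therefore

$$s\ge0,\qquad S\ge0,\qquad 2s^\top x^*+\langle S,\gamma^*\rangle=0 .$$

Since every $x\in\mathcal X$ is non-negative, the two inequalities show that (2) holds with $\tau=d$. The equation and (1) show that $F(x^*,\gamma^*)=d$. Thus $(x^*,z,Z,d)$ is feasible for (DR) and reaches the optimal value of (RLT). By the first part, it is optimal. □

The theorem of Khademi and Marandi is the case $-Q^-\succeq0$. That sign condition is used in Section 2, but it plays no role in comparing (DR) with (RLT).

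**REMARK 1.** Theorem 3 contains strong duality for linear optimization over $\mathcal X$, so some argument of the strength of Lemma 1 is to be expected in any proof. Indeed, take $Q^+=Q^-=0$ and let $\bar x$ minimize $c^\top x$ over $\mathcal X$. An optimal rule has $\tau=c^\top\bar x$, so $y:=2(z+Z\bar x)$ satisfies $A^\top y\le c$ and $b^\top y\ge c^\top\bar x$. □

### 3.2. Two Consequences

The proof shows that it is enough to optimize over rules with $S\ge0$ and $s\ge0$.

**COROLLARY 1.** *Under the assumptions of Theorem 3, (DR) has the same optimal value as*

$$\max_{u,z,Z}\left\{2b^\top z-u^\top Q^+u\ \middle|\ A^\top Z+Z^\top A\le Q^-,\ \ A^\top z-Z^\top b-Q^+u\le\tfrac12c\right\}, \tag{4}$$

*and every optimal solution of (4) is an optimal rule for (DR).*

*Proof.* Problem (4) maximizes $d$ subject to $S\ge0$ and $s\ge0$. By (2), each of its feasible points is feasible for (DR) with $\tau=d$. The optimal rule constructed in the proof of Theorem 3 is one of these points. □

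Boundedness of $\mathcal X$ was used only to find an optimal solution of (RLT). It can be dropped by the theorem of Frank and Wolfe (1956): a quadratic function that is bounded below on a non-empty polyhedron attains its infimum there.

**COROLLARY 2.** *Let $Q^+\succeq0$ and $Q^-\in\mathcal S^n$, and let $\mathcal X=\{x:Ax=b,\ x\ge0\}$ be non-empty but possibly unbounded. If (RLT) is bounded below, all conclusions of Theorem 3 hold. Otherwise, (DR) is infeasible.*

*Proof.* In the first case, (RLT) has an optimal solution by the Frank–Wolfe theorem, and the rest of the proof of Theorem 3 applies unchanged. In the second case, the inequality "$\le$" excludes every $\tau\in\mathbb R$. □

## 4. Comparison with Earlier Proofs

Table 1 compares the two proofs of Theorem 3. Equation numbers in the middle column are those of Khademi and Marandi (2024).

**Table 1.** Steps in the two proofs of Theorem 3

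| Step | Khademi and Marandi (2024) | Section 3.1 |
|---|---|---|
| Quadratic robust constraint | Strong duality (Dorn 1960) | Rewritten as in (2) |
| The $n$ linear robust constraints | Linear duality for each one | Rewritten as in (2) |
| Auxiliary problems | A dualized counterpart (11) and a second relaxation (12) | None |
| Symmetry of $\gamma$ | Recovered by averaging optimal solutions | Kept throughout |
| Equality of the values | Vectorization, block matrices, and Dorn duality again, (13)–(14) | Lemma 1, used once, and the scenarios (3) |

The saving has a simple explanation. Their counterpart (11) supplements the rule $(u,z,Z)$ with dual variables $(\alpha,\beta,\theta)$ that certify its feasibility. The identities behind (2) show that a suitable optimal rule is its own certificate. This is also why (4) has half as many variables as their (11).

The results of Ardestani-Jaafari and Delage (2021), Zhen et al. (2022), and Leclère (2026) concern linear recourse or bi-linear objectives, and their relaxations have two separate blocks of variables. For example, Leclère (2026, Proposition 6) writes the affine-rule problem over the vertices of a polytope, dualizes it, and changes variables. A derivation of Theorem 3 along that route must still handle the terms in $Q^+$ and pass to the symmetric relaxation.

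Several ingredients of our proof are known.

- The inequality "$\le$" tests each row at its own scenario. For linear problems, this is the argument of Leclère (2026, Lemma 5), who notes that such scenarios come from the columns of the matrix variable of Ardestani-Jaafari and Delage (2021).
- Reading the columns of a lifted matrix as scaled feasible points goes back at least to Lovász and Schrijver (1991).
- Boundedness of the RLT feasible set is Lemma 3.2 of Qiu and Yıldırım (2023). Problem (4) is the Dorn dual of (RLT). For $Q^+=0$ it is, up to scaling, the standard-form case of the dual in their Section 4.
- Khademi and Marandi (2024) observe at the end of their proof that $u$ can be read off from a primal optimal solution.

The step we have not seen elsewhere is (2), which expresses the robust constraints through the dual slacks $S$ and $s$ of the symmetric relaxation. It is this step that removes the auxiliary problems.

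## 5. Conclusions

For quadratic optimization over a non-empty polytope in standard form, the equality of the hybrid decision-rule bound and the RLT bound follows from writing both problems in the same quantities. One inequality comes from evaluating the robust constraints at scenarios built from an RLT solution. The other comes from using the RLT multipliers as the decision rule. In particular, a primal-dual solution of (RLT) provides an optimal hybrid rule with no further optimization.

## Appendix

### A. Proof of the Multiplier Rule

We include the standard nearest-point argument for completeness.

*Proof of Lemma 1.* Consider the finitely generated convex cone

$$K:=\{M^\top\lambda+\sigma:\ \lambda\text{ arbitrary},\ \sigma\ge0,\ \sigma_i=0\text{ whenever }v_i^*>0\}.$$

A representation of an element of $K$ with the fewest generators uses linearly independent ones. So $K$ is a finite union of closed cones, and hence closed.

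Let $g:=\nabla\varphi(v^*)$, let $p$ be the point of $K$ nearest to $g$, and put $\delta:=p-g$. For $y\in K$ and $t\ge0$, both $p+ty$ and $tp$ lie in $K$. Therefore $\delta^\top y\ge0$ for all $y\in K$, and $\delta^\top p=0$.

The first property gives $M\delta=0$, and $\delta_i\ge0$ whenever $v_i^*=0$. Thus $v^*+t\delta$ is feasible for small $t>0$, and the optimality of $v^*$ yields
$$0\le g^\top\delta=(p-\delta)^\top\delta=-\|\delta\|^2 .$$
Hence $g=p\in K$, which is the claim. □
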